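# The Strong Exponent of Contraction Fixed Points, Including the Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst case complexity of fixed points of *quasilinear contraction mappings* whose data belong to a weighted Sobolev space of $d$ variables. Rust, Traub and Woźniakowski proved strong tractability with exponent 1 when all actions share one transition density, so that the equation is linear, and the sum-exponent $p_\gamma$ of the weights is at most $1/4$. We treat every quasilinear mapping, in particular the unsmoothed *Bellman operator*, with densities that depend on the state and the action. The problem is strongly tractable if and only if the sums of the weights are bounded, and its strong exponent of information is then exactly $\max(1,2p_\gamma)$. A deterministic multilevel algorithm comes arbitrarily close to this exponent, with twice the exponent for arithmetic operations. We also show that quadrature applied directly to the Bellman iterates cannot have an exponent below 2.

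## 1 Introduction

This paper concerns the equation

$$V(s)=f\big(u_1(s)+\beta E_1V(s),\dots,u_m(s)+\beta E_mV(s)\big),\qquad E_kV(s)=\int V(t)\,p_k(t|s)\,dt, \tag{1}$$

where the state $s$ has $d$ components and $d$ may be huge. For $f=\max$ this is Bellman's equation with rewards $u_k$, transition densities $p_k$ and discount factor $\beta$. We ask when a deterministic algorithm can compute $V(s)$ to within $\varepsilon$ with a number of operations that does not depend on $d$. This property is called *strong tractability*. We also ask for the smallest possible power of $\varepsilon^{-1}$.

For Lipschitz data, Chow and Tsitsiklis [6] showed that the cost is exponential in $d$. One remedy is randomization, used by Rust [19]; see Bray [5] for the restrictions implied by Rust's assumptions and [3] for a more recent Monte Carlo method. Randomized algorithms for data in reproducing kernel Hilbert spaces are analyzed in [13, 14, 25]. Their guarantees hold with high probability and at statistical rates.

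The other remedy is to assume that successive variables matter less and less, as in the weighted Sobolev spaces $F_d$ of Sloan and Woźniakowski [21]. The decay of the weights $\gamma_{d,j}$ is measured by their sum-exponent $p_\gamma$; for $\gamma_{d,j}=j^{-a}$ it equals $1/a$. Rust, Traub and Woźniakowski [20] took this route, and theirs is the closest earlier work. (We refer throughout to its version of December 1998.) Their main result, Theorem 6, assumes that $p_1=\dots=p_m$, that this density obeys $L_2$ bounds independent of $d$, and that $p_\gamma\le1/4$. It gives an algorithm with $O(\varepsilon^{-1-\delta})$ function values and $O(\varepsilon^{-2-\delta})$ arithmetic operations, for any $\delta>0$. With a common density, (1) is a linear Fredholm equation; see [7, 24] for later work on the tractability of such equations.

The condition on the weights can now be relaxed by inserting the sampling theorems of Krieg and Ullrich [11] and Dolbeault, Krieg and Ullrich [8] into the argument of [20]. For the linear equation this gives the upper bound $\max(1,2p_\gamma)$ on the exponent. It does not reach the Bellman equation. The general theorems of [20] assume that the solution and all iterates lie in $F_d$, and the maximum destroys this property: $x_1$ and $x_2$ belong to $F_2$, but $\max(x_1,x_2)$ does not.

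We make no assumption on the solution or the iterates. Our main result, Theorem 5, covers every quasilinear $f$, different densities for different actions, and densities with no $L_2$ bound. It says the following.

(a) The problem is strongly tractable if and only if $\sup_d\sum_j\gamma_{d,j}<\infty$.

(b) The strong exponent of information is then exactly $\max(1,2p_\gamma)$, and twice this exponent suffices for arithmetic operations. Thus the exponents 1 and 2 of [20] hold for the Bellman equation itself whenever $p_\gamma\le1/2$, and $1/2$ cannot be raised.

(c) For the Bellman equation, the arithmetic exponent 2 cannot be lowered by programs of polylogarithmic depth built from affine combinations and maxima.

The lower bound behind (c) also shows that applying quadrature to the iterates, as in [20], needs nearly $\varepsilon^{-2}$ function values for the Bellman equation. A different algorithm is therefore necessary.

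Our algorithm samples the rewards once and then iterates on the coefficients of the functions $u_k+\beta E_kV$. That these stay in the Hilbert space is familiar from kernel-based reinforcement learning [14], and propagating errors in an $L_2$ norm is familiar from approximate value iteration [16]. We obtain the measure for this norm from Grothendieck's theorem. The main step is a deterministic quadrature which is accurate for all possible iterates at once. It applies the multilevel idea of Heinrich [10] and Giles [9] to both the argument and the value of $E_k$. The lower bounds use the method of decomposable kernels [17] and Warren's count of sign patterns [23], in the manner of [2, 15]. The bound in (c) is a relative of the lower bounds for zonoids in [4] and for subspace sketches in [12].

As in [20], the densities are known and numbers depending on them may be precomputed free of charge. Unlike the sample points in Theorem 6 of [20], ours come from existence arguments. We do not bound the cost of finding them.

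Section 2 defines the problem. Section 3 constructs the algorithm, given a suitable reference measure. Section 4 proves the lower bounds, for which densities independent of $s$ suffice. Section 5 finds the reference measure for general densities and concludes with the main theorem.

## 2 The Quasilinear Contraction Problem

Let $S_d\subset\mathbb R^d$ be compact, and let $B_d$ be the space of real continuous functions on $S_d$ with the sup-norm $\|\cdot\|$. The Euclidean norm is denoted by $|\cdot|$.

**Definition 1** ([20]): A function $f:\mathbb R^m\to\mathbb R$ is *quasilinear* if it is nondecreasing in each argument and $f(x_1+a,\dots,x_m+a)=f(x)+a$ for all real $a$.

Examples are convex combinations, the maximum, and the smoothed maximum $\sigma\ln\sum_k\exp(x_k/\sigma)$. The two properties imply

$$|f(x)-f(y)|\le\max_k|x_k-y_k|. \tag{2}$$

Let $F_d\subset B_d$ be a Hilbert space with a continuous reproducing kernel $K_d$. We write $\|\cdot\|_F$ for its norm. Fix $L\ge1$.

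**Definition 2:** Markov transition densities $p_1,\dots,p_m$ are *admissible* if each $E_k$ maps $B_d$ into $F_d$ and

$$\|E_kV\|_F\le L\,\|V\|,\qquad V\in B_d. \tag{3}$$

We give two examples.

1. *The class of [20].* On $[0,1]^d$, the condition $\int\|p_k(t|\cdot)\|_F^2\,dt\le L^2$ imposed there implies (3), since $\|E_kV\|_F\le\|V\|\int\|p_k(t|\cdot)\|_F\,dt$.

2. *Mixtures.* Let $p_k(t|s)=\sum_lw_{k,l}(s)\rho_l(t)$, where the mixing probabilities satisfy $\sum_l\|w_{k,l}\|_F\le L$. The densities $\rho_l$ are arbitrary. Their $L_2$ norms may be exponential in $d$, or infinite.

Let $\beta\in(0,1)$ and $h=1/(1-\beta)$. Denote the right side of (1) by $\Gamma(V)$. By (2), $\Gamma$ is a contraction of $B_d$ with factor $\beta$, and we call its fixed point $V^*$. Subtracting $f(0)$ from $f$ subtracts $hf(0)$ from $V^*$, so we assume $f(0)=0$.

The problem is to compute, for a given $s\in S_d$, a number within $\varepsilon\in(0,1)$ of $V^*(s)$, for all rewards with

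$$\|u_k\|_F\le1,\qquad k=1,\dots,m. \tag{4}$$

A ball of radius $a$ reduces to (4) on replacing $f$ by $f(a\,\cdot)/a$. In [20] the permitted error is $\varepsilon\max(\|V^*\|,\|V^*\|_F)$. This is undefined when $V^*\notin F_d$. For a common density we shall prove our result under that criterion as well.

An algorithm is deterministic. It may evaluate the $u_k$ and $f$, and it may perform arithmetic operations, among which we count comparisons. It may use precomputed points and numbers that depend on everything except the $u_k$. Let $n(\varepsilon,d)$ be the least $n$ such that, for all admissible densities and all $s$, some algorithm solves the problem with at most $n$ values of the rewards.

The problem is *strongly tractable* if it can be solved with $C\varepsilon^{-q}$ values of the rewards and $C\varepsilon^{-q_1}$ other operations, where $C,q,q_1$ do not depend on $d$, $s$ or the admissible densities. The infimum of such $q$ is the *strong exponent of information*. The problem is *tractable* if $C$ may grow polynomially in $d$. In [20] values of $f$ also count as information. We show after Theorem 1 that this does not change the exponent.

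## 3 Algorithms

Let $\nu$ be a Borel probability measure on $S_d$, and let $\|\cdot\|_\nu$ be the norm of $L_2(\nu)$. The embedding of $F_d$ in $L_2(\nu)$ is Hilbert–Schmidt. So there are numbers $\lambda_1\ge\lambda_2\ge\dots$ and functions $e_n$, orthonormal in $F_d$ and orthogonal in $L_2(\nu)$, with

$$\|g\|_\nu^2=\sum_n\lambda_n\langle g,e_n\rangle_F^2,\qquad g\in F_d.$$

If the rank is finite, we continue both sequences by zeros. In this section we assume that, for some $q\in(0,2]$ and $A\ge1$,

$$\sup_xK_d(x,x)\le A^2,\qquad \sum_n\lambda_n^{q/2}\le A^q, \tag{5}$$

and that, with $\Lambda=\sqrt{2m}\,L$,

$$\|E_kV\|_F\le\Lambda\|V\|_\nu,\qquad V\in B_d,\quad k=1,\dots,m. \tag{6}$$

Both assumptions are verified in Section 5. They imply

$$\|g\|\le A\|g\|_F,\qquad \|V^*\|\le Ah,\qquad \|E_kV\|\le A\Lambda\|V\|_\nu .$$

We first show that successive approximation tolerates errors which are small only in $L_2(\nu)$.

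**Lemma 1** *Let $V_0=0$, and let $V_1,\dots,V_n\in B_d$ satisfy $\|V_{r+1}-\Gamma(V_r)\|_\nu\le\delta$ for $r<n$. Put $\eta_r=\max_k\|E_k(V_r-V^*)\|$. Then*

$$\|\Gamma(V_n)-V^*\|\le\beta\eta_n,\qquad \eta_n\le\beta^nAh+hA\Lambda\delta .$$

*Proof:* The first inequality follows from (2), for every index. Hence

$$\eta_{r+1}\le A\Lambda\|V_{r+1}-\Gamma(V_r)\|_\nu+\|\Gamma(V_r)-V^*\|\le A\Lambda\delta+\beta\eta_r .$$

Since $\eta_0\le Ah$, the second follows by induction. □

To sample the rewards we use Theorem 1 of [8]. It states that there is a universal integer $C_*$ such that, for every separable reproducing kernel Hilbert space with $\int K(x,x)\,d\nu<\infty$, the infimum of the worst case $L_2(\nu)$ errors on the unit ball, over linear algorithms with $C_*n$ function values, is at most $(n^{-1}\sum_{i>n}\lambda_i)^{1/2}$.

**Lemma 2** *For each $N\ge1$ there are at most $2C_*N$ points, and a linear map $g\mapsto\tilde g\in F_d$ depending only on the values of $g$ at these points, such that*

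$$\|\tilde g\|_F\le\|g\|_F,\qquad \|g-\tilde g\|_\nu\le AN^{-1/q}\|g\|_F .$$

*Proof:* By (5), $\lambda_n\le A^2n^{-2/q}$ and $\sum_{i>n}\lambda_i\le\lambda_n^{1-q/2}A^q\le A^2n^{1-2/q}$. The quoted theorem with $n=2N$ gives points $x_l$ such that $\|g\|_\nu\le AN^{-1/q}\|g\|_F$ whenever $g$ vanishes at all of them. Let $\tilde g$ be the orthogonal projection of $g$ onto the span of the $K_d(\cdot,x_l)$. Then $g-\tilde g$ vanishes at the $x_l$ and has norm at most $\|g\|_F$. □

We turn to the representation of the iterates. Fix an integer $J\ge0$. For $0\le j\le J$ let

$$\mathbf e_j(t)=(e_n(t))_{2^j\le n<2^{j+1}},\qquad [g]_j=(\langle g,e_n\rangle_F)_{2^j\le n<2^{j+1}},\qquad a_j=A\,2^{-j/q}.$$

Thus $\lambda_n\le a_j^2$ for $n\ge2^j$. The algorithm stores an array $c=(c_{k,j})$ of vectors $c_{k,j}\in\mathbb R^{2^j}$, for $k\le m$ and $j\le J$. We use the norm $|c|_*=\max_{k,j}|c_{k,j}|$. Define

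$$G_jc(t)=\Big(\sum_{i=0}^jc_{k,i}\cdot\mathbf e_i(t)\Big)_{k=1}^m,\qquad G_{-1}c=0,\qquad \Delta_jc=f(G_jc)-f(G_{j-1}c).$$

The array represents the continuous function $f(G_Jc)=\sum_{j=0}^J\Delta_jc$. Since $\sum_ne_n(t)^2\le K_d(t,t)$, every component of $G_jc(t)$ is bounded by $A\sqrt{j+1}\,|c|_*$. From (2) we get

$$|\Delta_jc(t)|^2\le\sum_k(c_{k,j}\cdot\mathbf e_j(t))^2,\qquad |\Delta_jc(t)-\Delta_jc'(t)|\le2A\sqrt{j+1}\,|c-c'|_* . \tag{7}$$

The differences $\Delta_jc$ may have kinks, but they become small as $j$ grows. The next lemma exploits this for all arrays simultaneously.

**Lemma 3** *Let $R,\Phi>0$, let $\phi:S_d\to\mathbb R^b$ satisfy $\int|\phi|^2d\nu\le\Phi^2$, and let $n\ge(j+1)2^j$. There are points $t_1,\dots,t_n\in S_d$ and vectors $w_1,\dots,w_n\in\mathbb R^b$, with $\sum_l|w_l|\le3\Phi$, such that*

$$\sup_{|c|_*\le R}\Big|\int\phi\,\Delta_jc\,d\nu-\sum_{l=1}^nw_l\,\Delta_jc(t_l)\Big|\le C\,mR\,\Phi\,a_j\sqrt{\frac{2^j\ln(2n)}{n}} . \tag{8}$$

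*The constant $C$ depends only on $q$.*

*Proof:* The function $1+|\phi|^2/\Phi^2+|\mathbf e_j|^2/(2^ja_j^2)$ has $\nu$-integral between 1 and 3. Normalize it to a probability density $\rho$. Then

$$|\phi|\le3\Phi\rho,\qquad |\phi|^2\le3\Phi^2\rho,\qquad |\mathbf e_j|^2\le3\cdot2^ja_j^2\rho .$$

Draw the $t_l$ independently from $\rho\,d\nu$ and put $w_l=\phi(t_l)/(n\rho(t_l))$. Then $\sum_l|w_l|\le3\Phi$, and the rule is unbiased for each $c$. It suffices to bound the expectation of the left side of (8). By symmetrization, it is at most $2\,\mathbb E\sup_{|c|_*\le R}|Z(c)|$, where

$$Z(c)=\sum_l\sigma_lw_l\,\Delta_jc(t_l)$$

and the $\sigma_l$ are independent random signs.

Consider the matrix $Y=n^{-1}\sum_l\mathbf e_j(t_l)\mathbf e_j(t_l)^T/\rho(t_l)$. The matrix Chernoff inequality [22, Theorem 5.1.1] says that a sum $Y$ of independent positive semidefinite $D\times D$ matrices, each of spectral norm at most $a$, satisfies $\mathbb E\|Y\|_{\rm op}\le(e-1)\|\mathbb EY\|_{\rm op}+a\ln D$. Here $\mathbb EY$ is diagonal with entries at most $a_j^2$, and $a=3\cdot2^ja_j^2/n$, $D=2^j$. Our assumption on $n$ gives $\mathbb E\|Y\|_{\rm op}\le4a_j^2$. By (7), for all $|c|_*\le R$,

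$$\sum_l|w_l\,\Delta_jc(t_l)|^2\le\frac{3\Phi^2}{n}\sum_kc_{k,j}^TYc_{k,j}\le v:=\frac{3mR^2\Phi^2\|Y\|_{\rm op}}{n}.$$

Condition on the points. If $v=0$ then $Z\equiv0$. Otherwise $\mathbb E_\sigma\exp(|Z(c)|^2/(4v))\le\sqrt2$. For $b=1$ this follows by comparing even moments with those of a Gaussian, and for general $b$ by convexity of the exponential applied to the coordinates. Jensen's inequality then gives, for a finite set $\mathcal N$ of arrays in the ball,

$$\mathbb E\max_{c\in\mathcal N}|Z(c)|^2\le4\ln(\sqrt2\,\#\mathcal N)\,\mathbb Ev\le\frac{48\,mR^2\Phi^2a_j^2}{n}\ln(\sqrt2\,\#\mathcal N). \tag{9}$$

The function $\Delta_jc$ depends on fewer than $m2^{j+1}$ coordinates of $c$. In these coordinates the ball has a $\zeta R$-net $\mathcal N$ for $|\cdot|_*$ with $\#\mathcal N\le(3/\zeta)^{m2^{j+1}}$. Take $\zeta=n^{-1/2-1/q}$. The square root of (9) then has the form required in (8). By (7), moving $c$ to the net changes $Z(c)$ by at most

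$$6\Phi A\sqrt{j+1}\,\zeta R\le6R\Phi a_j\sqrt{2^j/n},$$

which also has the required form. □

Given $\phi$ and a tolerance $\tau>0$, apply Lemma 3 at each level $j\le J$, with the least permitted number of nodes that makes the right side of (8) at most $\tau/(2J+2)$. Adding the rules, we obtain a *multilevel rule* $Q$ with

$$\Big|Q(c)-\int\phi\,f(G_Jc)\,d\nu\Big|\le\tau\qquad\text{for all }|c|_*\le R. \tag{10}$$

A factor of 2 has been left to spare.

We can now define the algorithm. Put

$$X=mLAh,\qquad R=6A\Lambda h .$$

Let $J$ be the least integer with $a_J\le\varepsilon/(48X^2)$, and let $N=2^J$. Then

$$N\le2\,(48X^3/\varepsilon)^q . \tag{11}$$

By (6) and the Riesz representation theorem, $[E_kV]_i=\int\phi_{k,i}V\,d\nu$ for all $V\in B_d$, where $\phi_{k,i}$ takes values in $\mathbb R^{2^i}$ and $\int|\phi_{k,i}|^2d\nu\le2^i\Lambda^2$. Let $Q_{k,i}$ be the multilevel rule for $\phi_{k,i}$, with $\Phi=2^{i/2}\Lambda$ and tolerance

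$$\tau_i=\frac{a_J}{a_i\sqrt{J+1}}\le1 .$$

Thus the larger blocks of $E_kV$ are computed less accurately. The functional $V\mapsto E_kV(s)$ likewise has a scalar representer with $\Phi=A\Lambda$. Let $Q_k^s$ be its multilevel rule with tolerance $\varepsilon/2$.

The algorithm has three steps.

1. Sample each $u_k$ at the points of Lemma 2 and compute $[\tilde u_k]_i$ for $i\le J$.

2. Starting from $c^0=0$, perform $\bar r=\lceil h\ln(4Ah/\varepsilon)\rceil$ steps of
$$c^{r+1}_{k,i}=[\tilde u_k]_i+\beta\,Q_{k,i}(c^r),\qquad k\le m,\ i\le J. \tag{12}$$

3. Return $f\big(u_1(s)+\beta Q_1^s(c^{\bar r}),\dots,u_m(s)+\beta Q_m^s(c^{\bar r})\big)$.

The precomputed numbers are the matrix used in step 1, the weights $w_l$, and the values of the $e_n$ at the quadrature nodes. The rewards are not evaluated at these nodes.

We write $O^*(y)$ for a quantity bounded by $Cy\ln^C(2X/\varepsilon)$, with $C$ depending only on $q$.

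**Theorem 1** *Assume (5) and (6). For every quasilinear $f$ and all rewards satisfying (4), the algorithm has error at most $\varepsilon$. It uses*

- *$O(mX^{3q}\varepsilon^{-q})$ values of the rewards,*
- *$O^*(X^{11}\varepsilon^{-2})$ values of $f$,*
- *$O^*(X^{18}\varepsilon^{-\max(2,2q)})$ arithmetic operations.*

*Proof:* Put $V_r=f(G_Jc^r)$ and $\delta=\sqrt m\,Ra_J$. By the choice of $J$,

$$\delta\le hA\Lambda\delta\le12X^2a_J\le\varepsilon/4. \tag{13}$$

We prove by induction that

$$|c^r|_*\le R,\qquad \|V_r\|_\nu\le3Ah,\qquad \|V_{r+1}-\Gamma(V_r)\|_\nu\le\delta. \tag{14}$$

The first two bounds hold for $r=0$. Suppose that they hold for $r$, and that the third holds for all smaller indices. Let $g_k=\tilde u_k+\beta E_kV_r$. By (6), $\|g_k\|_F\le1+3A\Lambda h\le R-2$. By (10), $|c_{k,i}^{r+1}-[g_k]_i|\le\tau_i$. Hence $|c^{r+1}|_*\le R$.

The $k$th component of $G_Jc^{r+1}$ differs from $u_k+\beta E_kV_r$ by three terms. The sampling error $\tilde u_k-u_k$ has $L_2(\nu)$ norm at most $a_J$. The part of $g_k$ orthogonal to the blocks $0,\dots,J$ has $L_2(\nu)$ norm at most $(R-2)a_J$. The quadrature errors contribute at most $(\sum_ia_i^2\tau_i^2)^{1/2}=a_J$. The total is at most $Ra_J$, and (2) gives the third bound in (14). Finally, Lemma 1 and (13) yield

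$$\|V_{r+1}\|_\nu\le\delta+\eta_r+\|V^*\|\le2Ah+\tfrac12\le3Ah .$$

This completes the induction. Lemma 1 now gives $\eta_{\bar r}\le\varepsilon/2$. Therefore $|Q_k^s(c^{\bar r})-E_kV^*(s)|\le\varepsilon$ for all $k$, and (2) proves the error bound.

We count the operations. Step 1 uses $O(mN)$ values of the rewards and $O(mN^2)$ arithmetic operations. Step 3 uses $m$ further values of the rewards. Since $mR\Lambda A\le12X^2$, the bound (8) shows that level $j$ of $Q_{k,i}$ has

$$O^*\Big(N+(mR\Lambda)^2\,\frac{2^ia_i^2\;2^ja_j^2}{a_J^2}\Big)=O^*\Big(N+X^4\,2^{(i+j)(1-2/q)}N^{2/q}\Big)$$

nodes. The rules $Q_k^s$ obey the same bound with $i=0$, because $2A\Lambda/\varepsilon\le\Lambda/\tau_0$. Each node costs two values of $f$ and $O(m(2^i+2^j))$ arithmetic operations. As $q\le2$,

$$2^{(i+j)(1-2/q)}\le1,\qquad (2^i+2^j)\,2^{(i+j)(1-2/q)}\le2\max(1,N^{2-2/q}).$$

There are $O^*(mh)$ combinations of $k,i,j,r$. In total we use $O^*(X^5N^{2/q})$ values of $f$ and $O^*(X^6N^{\max(2,2/q)})$ arithmetic operations. It remains to insert (11). □

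For the Bellman equation a value of $f$ amounts to $m-1$ comparisons. For other $f$ and fixed $m$, all values of $f$ except the last can also be traded for comparisons. Inside the rules, $f$ is evaluated only on $[-T,T]^m$, where $T=RA\sqrt{J+1}$. Replace it there by a precomputed table on a grid of mesh $\xi$. By (2) and Lemma 3, a multilevel rule changes by at most $6\Phi\xi(J+1)$. For $\xi=\tau/(12\Phi(J+1))$ the spare factor preserves (10). The table has size polynomial in $X/\varepsilon$, and a search takes $O^*(m)$ comparisons. So counting values of $f$ as information leaves all our exponents unchanged.

## 4 The *IID* Case: Lower Bounds

In this section $S_d=[0,1]^d$, and $F_d$ is the weighted Sobolev space with kernel

$$K_d(x,t)=\prod_{j=1}^d\big(1+\gamma_{d,j}\min(x_j,t_j)\big). \tag{15}$$

It is the tensor product of univariate spaces with squared norms $g(0)^2+\gamma_{d,j}^{-1}\int_0^1(g')^2$. A zero weight means that the variable is absent. We always assume $\gamma_{d,1}\ge\dots\ge\gamma_{d,d}\ge0$ and $0<\sup_d\gamma_{d,1}<\infty$. The sum-exponent is

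$$p_\gamma=\inf\Big\{\tau>0:\ \sup_d\sum_j\gamma_{d,j}^\tau<\infty\Big\}.$$

We take $p_k(t|s)=p(t)$ for all $k$. These densities are admissible, since $\|1\|_F=1$, and

$$V^*(s)=\bar u(s)+\beta h\int\bar u\,p,\qquad \bar u=f(u_1,\dots,u_m). \tag{16}$$

Fix $\theta\in(0,1)$. All densities below satisfy $|p-1|\le\theta$. For small $\theta$ they therefore also belong to the class of [20] with any given $L>1$.

We use two counting facts. The first is Warren's theorem [23], in the form given in [1]: $D$ real polynomials of degree at most $r$ in $v\le D$ variables have at most

$$(8erD/v)^v \tag{17}$$

sign patterns in $\{-1,0,1\}^D$. In particular there are at most $(8erD)^v$ patterns for any $v$. The second follows from Hoeffding's inequality: at most a fraction $e^{-D/8}$ of the vectors $\sigma\in\{\pm1\}^D$ differ from a given pattern in fewer than $D/4$ places.

**Lemma 4** *Let $\chi_1,\dots,\chi_D$ be orthonormal in $L_2([0,1]^d)$, with mean zero and $|\chi_i|\le\Theta$. Put $\kappa=\theta/(20\Theta)$. For at least half of the $\sigma\in\{\pm1\}^D$ there is a density $p_\sigma$ with $|p_\sigma-1|\le\theta$ whose moment vector $y_\sigma=(\int\chi_ip_\sigma)_{i\le D}$ satisfies*

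$$\big|y_\sigma-\kappa\sigma/\sqrt D\big|\le\kappa/4 .$$

*Proof:* Let $g=D^{-1/2}\sum_i\sigma_i\chi_i$. The average of $\int g^4$ over $\sigma$ is at most $3\int(D^{-1}\sum_i\chi_i^2)^2\le3\Theta^2$. So $\int g^4\le6\Theta^2$ for at least half of the $\sigma$. For these, let $\bar g$ be $g$ clipped to $[-10\Theta,10\Theta]$. Since $|g-\bar g|\le g^2/(10\Theta)$, we have $\|g-\bar g\|_{L_2}\le1/4$. Take $p_\sigma=1+\kappa(\bar g-\int\bar g)$ and apply Bessel's inequality. □

We call these $\sigma$ *good*.

**Theorem 2** *Let $f$ be any quasilinear function.*

*(i) There is $c>0$, independent of $d$, such that $n(\beta/2,d)+1\ge\frac34\exp\big(c\sum_j\gamma_{d,j}\big)$.*

*(ii) If $n(\varepsilon,d)\le C\varepsilon^{-q}$ for all $\varepsilon$ and $d$, then $q\ge\max(1,2p_\gamma)$.*

*Proof:* Define

$$\operatorname{rad}(n,p)=\inf_{x_1,\dots,x_n}\ \sup\Big\{\int g\,p:\ \|g\|_F\le1,\ g(x_1)=\dots=g(x_n)=0\Big\}.$$

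Take $u_1=\dots=u_m=g$, so that $\bar u=g$. Run an algorithm, possibly adaptive, with at most $n$ reward values on $g=0$. If $g$ vanishes at the points it uses and at $s$, the algorithm cannot distinguish $g$ from $-g$. By (16), its worst case error is at least $\beta\operatorname{rad}(n+1,p)$.

(i) We argue as in [17]. For each variable with positive weight, take the constant 1 and the two hat functions on $[0,\frac12]$ and $[\frac12,1]$ with slopes $\pm\sqrt{2\gamma_{d,j}}$. These three functions are orthonormal, and each hat has squared integral $b_j=\gamma_{d,j}/128$. Their tensor products are orthonormal in $F_d$, and their squared integrals sum to $\prod_j(1+2b_j)$. The products that do not vanish at a given point contribute at most $\prod_j(1+b_j)$. Using the span of those that vanish at all $n$ points, we get

$$\operatorname{rad}(n,1)^2\ge\prod_j(1+2b_j)-n\prod_j(1+b_j).$$

Thus an error of at most $\beta/2$ requires $n+1\ge\frac34\prod_j\frac{1+2b_j}{1+b_j}$. The weights are bounded, so (i) follows.

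(ii) Divide $[0,1]$ into $2n$ equal intervals. Choose $n$ of them whose interiors miss the first coordinates of $x_1,\dots,x_n$, and put a hat with slopes $\pm\sqrt{2\gamma_{d,1}}$ on each. This shows that $\operatorname{rad}(n,1)\ge\sqrt{\gamma_{d,1}}/(12n)$, and so $q\ge1$.

By (i), $P=\sup_d\prod_j(1+\gamma_{d,j})$ is finite. Fix an integer $r\ge2$, and let $b\le d$ be large with $\gamma_{d,b}>0$. For the $D=\binom br$ subsets $U\subset\{1,\dots,b\}$ of size $r$, put

$$\chi_U(x)=\prod_{j\in U}\sqrt3\,(2x_j-1).$$

Lemma 4 applies with $\Theta=3^{r/2}$. In one variable with weight $\gamma$, the squared norm of $\alpha+\alpha'\sqrt3(2x-1)$ is

$$(\alpha-\sqrt3\alpha')^2+12\alpha'^2/\gamma\le(1+\gamma)(\alpha^2+15\alpha'^2/\gamma).$$

Inequalities between positive quadratic forms are preserved by tensor products. Hence

$$\Big\|\sum_U\alpha_U\chi_U\Big\|_F^2\le P\,(15/\gamma_{d,b})^r\sum_U\alpha_U^2 . \tag{18}$$

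The $D$ expressions $\sum_{l=1}^nw_l\chi_U(x_l)$ are polynomials of degree $r+1$ in $v=n(b+1)$ variables, namely the $w_l$ and the first $b$ coordinates of the $x_l$. Take $n=\lfloor c_rb^{r-1}\rfloor$, so that $v/D\le2c_rr^r$. If $c_r>0$ is small enough, (17) is at most $e^{D/16}$. For large $b$ we have $e^{D/16}e^{-D/8}<1/2$. So some good $\sigma$ differs from every one of these sign patterns in at least $D/4$ places.

Now let $x_1,\dots,x_n$ be arbitrary, and let $\mathcal Y$ be the span of the vectors $(\chi_U(x_l))_U$. The distance from $\sigma/\sqrt D$ to $\mathcal Y$ is at least $1/2$. So the distance from $y_\sigma$ to $\mathcal Y$ is at least $\kappa/4$. Choose a unit vector $\alpha\perp\mathcal Y$ with $\alpha\cdot y_\sigma\ge\kappa/4$. The function $\sum_U\alpha_U\chi_U$ vanishes at the $x_l$, and (18) gives

$$\operatorname{rad}\big(\lfloor c_rb^{r-1}\rfloor,p_\sigma\big)\ge c_r'\,\gamma_{d,b}^{r/2}, \tag{19}$$

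with $c_r'>0$ independent of $b$ and $d$.

Let $0<\tau<p_\gamma$. There are arbitrarily large $b$ such that $\gamma_{d,b}\ge b^{-1/\tau}$ for some $d$, since otherwise $p_\gamma\le\tau$. For these $b$, (19) and the hypothesis give $b^{r-1}=O(b^{qr/(2\tau)})$. Thus $q\ge2\tau(r-1)/r$. Let $r\to\infty$ and $\tau\to p_\gamma$. □

We next bound the total work for the Bellman equation.

**Definition 3:** A *max-affine program* is a list of instructions, each producing a real number of one of three forms:

- $u_k(x)$, for a fixed $k$ and a fixed point $x$;
- $\alpha y+\alpha'y'+\alpha''$, for earlier results $y,y'$ and fixed real constants;
- $\max(y,y')$, for earlier results $y,y'$.

The last result is the output. The *size* $W$ is the number of instructions. The *depth* $H$ is the length of the longest chain of instructions in which each uses the preceding one.

For $f=\max$, both our algorithm and the successive approximation algorithm of [20] are programs of this kind. If sums are arranged in binary trees, and the cost is polynomial in $\varepsilon^{-1}$, their depth is polynomial in $\ln\varepsilon^{-1}$.

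**Theorem 3** *Let $f=\max$ and $m\ge2$. Fix $s$, $d$ and $b\le d$ with $\gamma_{d,b}>0$. There is $c>0$ such that, for every small $\varepsilon$, there is a density $p$ with $|p-1|\le\theta$ for which every max-affine program with error at most $\varepsilon$ satisfies*

$$WH\ge c\,\varepsilon^{-2b/(b+4)}/\ln\varepsilon^{-1}.$$

*Proof:* Constants in this proof may depend on everything fixed in the statement and on $\beta,\theta$. For an integer $M$, apply Lemma 4 to the $D=M^b$ functions

$$\chi_\omega(x)=\sqrt2\cos\Big(2\pi\sum_{j\le b}\omega_jx_j\Big),\qquad\omega\in\{1,\dots,M\}^b .$$

We first show that affine rewards distinguish the resulting densities. Suppose that two good vectors $\sigma,\sigma'$ differ in at least $D/4$ places. Then $|y_\sigma-y_{\sigma'}|\ge\kappa/2$, so $|\int\chi_\omega(p_\sigma-p_{\sigma'})|\ge\kappa/(2\sqrt D)$ for some $\omega$. Put $z_\omega(x)=\sum_j\omega_jx_j/(bM)\in[0,1]$ and $\varphi(z)=\sqrt2\cos(2\pi bMz)$. Taylor's formula gives

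$$\chi_\omega=\varphi(0)+\int_0^1\varphi''(y)\,(z_\omega-y)_+\,dy .$$

Hence, for some $y\in[0,1]$,

$$\Big|\int(z_\omega-y)_+\,(p_\sigma-p_{\sigma'})\Big|\ge\frac{\kappa}{2\sqrt{2D}\,(2\pi bM)^2}=:4\xi .$$

After rounding $y$ down to a multiple of $\xi$, the left side is still at least $2\xi$.

We have $\|z_\omega-y\|_F\le C_0:=(1+1/\gamma_{d,b})^{1/2}$. Call the rewards $u_1=(z_\omega-y)/C_0$, $u_2=\dots=u_m=0$ a *test* if $y\in[0,1]$ is a multiple of $\xi$. Choose $M$ maximal subject to $\varepsilon\le\beta\xi/(2C_0)$. Then $D$ is of order $\varepsilon^{-2b/(b+4)}$, and there are $O(\varepsilon^{-3})$ tests. By (16), the values $V^*(s)$ for $p_\sigma$ and $p_{\sigma'}$ differ by at least $4\varepsilon$ on some test. On every test they lie in $[0,h]$.

The *record* of a program lists the sign of its output minus $t$, for every test and every multiple $t$ of $\varepsilon$ in $[-1,h+1]$. Programs with error at most $\varepsilon$ for $p_\sigma$ and for $p_{\sigma'}$ have different records. One record can therefore serve at most $2^De^{-D/8}$ good vectors. If every good $\sigma$ has such a program with $WH\le Z$, these programs have at least $\frac12e^{D/8}$ records.

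We bound the number of records from above, following [2]. The types and operands of the instructions can be chosen in at most $Z(m+2Z^2)^Z$ ways. Fix one choice. The behavior on the tests then depends on at most $(b+3)W$ real parameters: the constants and the first $b$ coordinates of the sample points.

We partition the parameter space, one depth at a time, so that on each class all results of depth at most $i$, on all tests, are fixed polynomials of degree at most $i$ in the parameters. For $i=1$ no partition is needed, because the tests are affine. To pass to depth $i+1$ we fix the outcomes of the maxima at that depth, that is, the signs of $O(W\varepsilon^{-3})$ polynomials. After depth $H$, the record is determined by the signs of $O(\varepsilon^{-4})$ further polynomials. By Warren's theorem, each of these $H$ refinements multiplies the number of classes by at most $(CZ^2\varepsilon^{-4})^{(b+3)W}$. Therefore

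$$D/8-\ln2\le C'Z\ln(2Z/\varepsilon),$$

which gives $Z\ge cD/\ln\varepsilon^{-1}$ for small $\varepsilon$. □

By (16), a quadrature rule with $n$ nodes and error $\varepsilon/h$ for $\max_ku_k$ yields a program with error at most $\varepsilon$, size $O(n)$ and depth $O(\ln 2n)$. Taking $b$ large, we obtain the following corollary.

**Corollary 1** *Let $m\ge2$, and let the number of positive weights be unbounded in $d$. For no $q<2$ can the first Bellman iterate $\max_ku_k$ be integrated to within $\varepsilon$, for all rewards (4), by quadrature rules with $O(\varepsilon^{-q})$ nodes, uniformly in $d$ and in densities with $|p-1|\le\theta$. The rules may have arbitrary real weights and may depend on $p$.*

This holds however fast the weights decay.

## 5 General Markov Transition Densities

We return to arbitrary admissible densities and a general space $F_d$. To use Section 3 we need the measure $\nu$.

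The little Grothendieck theorem, see [18, Section 5], states the following. If $S$ is compact and $T$ is a bounded linear operator from the real space $C(S)$ to a Hilbert space, there is a probability measure $\mu$ on $S$ such that $\|TV\|\le\sqrt{\pi/2}\,\|T\|\,\|V\|_{L_2(\mu)}$ for all $V$. By (3), it applies to each $E_k:B_d\to F_d$ and gives measures $\mu_k$. For $\nu=m^{-1}\sum_k\mu_k$ we have $\|V\|_{L_2(\mu_k)}\le\sqrt m\,\|V\|_\nu$. So (6) always holds for this $\nu$.

We do not control $\nu$, and so we need (5) for every probability measure. For $q=2$ it follows from $\sup_xK_d(x,x)\le A^2$, because $\sum_n\lambda_n=\int K_d(x,x)\,d\nu$. For general $q\le2$ it suffices that $F_d$ has an orthonormal basis $(g_l)$ with

$$\sum_l\|g_l\|^q\le A^q . \tag{20}$$

Indeed, $K_d(x,x)=\sum_lg_l(x)^2\le A^2$. Moreover $\sum_n\langle g_l,e_n\rangle_F^2\le1$, so concavity gives

$$\|g_l\|_\nu^q=\Big(\sum_n\lambda_n\langle g_l,e_n\rangle_F^2\Big)^{q/2}\ge\sum_n\lambda_n^{q/2}\langle g_l,e_n\rangle_F^2 .$$

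Summing over $l$ proves (5).

If all actions share one density, no iteration is needed. Write $E$ for the common operator. As in [20], assume only that $\bar u=f(u_1,\dots,u_m)\in F_d$; the normalization $f(0)=0$ plays no role here. Then $V^*=\bar u+\beta EV^*\in F_d$, and

$$V^*(s)=\bar u(s)+\ell(\bar u),\qquad \ell(g)=\sum_{r\ge1}\beta^r(E^rg)(s).$$

With a single operator, (6) holds with $\Lambda=\sqrt2L$. Hence $|\ell(g)|\le h\|Eg\|\le\sqrt2\,hAL\|g\|_\nu$. Apply Lemma 2 to $g=\bar u$ and return $\bar u(s)+\ell(\tilde g)$. This is a linear combination of $O(N)$ values of $\bar u$ with precomputed coefficients. Its error is at most $\sqrt2\,hA^2LN^{-1/q}\|\bar u\|_F$, and

$$\|\bar u\|_F=\|V^*-\beta EV^*\|_F\le2L\max(\|V^*\|,\|V^*\|_F).$$

We have proved the following theorem.

**Theorem 4** *Let $A\ge1$. Suppose that (20) holds for some $q\in(0,2]$, or that $q=2$ and $\sup_xK_d(x,x)\le A^2$.*

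*(i) The conclusions of Theorem 1 hold for every quasilinear $f$ and all admissible densities. In particular, uniformly bounded kernels imply strong tractability.*

*(ii) For a common admissible density and any $\bar u\in F_d$, an error of at most $\varepsilon\max(\|V^*\|,\|V^*\|_F)$ is achieved with $O\big((hA^2L^2/\varepsilon)^q\big)$ values of $\bar u$ and arithmetic operations.*

We now apply this to the weighted Sobolev space (15). An orthonormal basis of the univariate space with weight $\gamma$ consists of the constant 1 and the functions $\sqrt{2\gamma}\,\sin(\omega_ix)/\omega_i$, where $\omega_i=(i-\frac12)\pi$ and $i\ge1$. For $q\in(1,2]$, the tensor product basis satisfies (20) with

$$A^q=\prod_{j=1}^d\big(1+c_q\gamma_{d,j}^{q/2}\big)\le\exp\Big(c_q\sum_{j=1}^d\gamma_{d,j}^{q/2}\Big),\qquad c_q=\sum_{i\ge1}(\sqrt2/\omega_i)^q<\infty . \tag{21}$$

This brings us to the main result.

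**Theorem 5** *Let $F_d$ be the weighted Sobolev space (15). Fix $m$, $\beta$, $L$ and any quasilinear $f$, and consider all admissible densities $p_1,\dots,p_m$.*

*(i) The problem is strongly tractable if and only if $\sup_d\sum_j\gamma_{d,j}<\infty$. It is tractable if and only if $\sup_d\sum_j\gamma_{d,j}/\ln(d+1)<\infty$.*

*In the remaining statements assume strong tractability, let $\delta>0$, and put*

$$q^*=\max(1,2p_\gamma).$$

*(ii) The strong exponent of information equals $q^*$. A single deterministic algorithm achieves error $\varepsilon$ with $O(\varepsilon^{-q^*-\delta})$ values of the rewards, $O(\varepsilon^{-2-\delta})$ values of $f$ and $O(\varepsilon^{-2q^*-\delta})$ arithmetic operations. The factors in these bounds are independent of $d$, $f$, $s$ and the densities, and polynomial in $m$, $L$ and $1/(1-\beta)$.*

*(iii) For a common density, with $\bar u\in F_d$ and the error criterion of [20], $O(\varepsilon^{-q^*-\delta})$ function values and arithmetic operations suffice. The exponent $q^*$ cannot be lowered.*

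*(iv) Let $f=\max$, $m\ge2$ and $p_\gamma\le1/2$, and let the number of positive weights be unbounded in $d$. Consider the exponents $q_1$ for which the problem is solved, uniformly in $d$ and the densities, by max-affine programs of size $O(\varepsilon^{-q_1})$ and depth polynomial in $\ln\varepsilon^{-1}$. Their infimum equals 2.*

*Proof:* Take $q=2$ in (21). Then $A$ is bounded under the first condition of (i), and polynomial in $d$ under the second. Sufficiency follows from Theorem 4(i), and necessity from Theorem 2(i).

Under strong tractability $p_\gamma\le1$, so $q^*\le2$. By (21), $A$ is bounded in $d$ for $q=2$ and for every $q\in(q^*,2]$. Taking $q$ close to $q^*$ in Theorem 4 gives the upper bounds in (ii) and (iii). The lower bound in (ii) is Theorem 2(ii). Its proof uses a common density, and its instances satisfy $\max(\|V^*\|,\|V^*\|_F)\le1+Ah$ by (16). So it applies to (iii) as well.

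In (iv) we have $q^*=1$. The algorithm of Section 3 is then a max-affine program of size $O(\varepsilon^{-2-\delta})$ and depth $O(\ln^2(2/\varepsilon))$. Theorem 3 gives $q_1\ge2b/(b+4)$ for every $b$. □

For $1/2<p_\gamma\le1$ the exponent of information is exact, but the best exponent for the size of the programs in (iv) is only located between $2$ and $4p_\gamma$. We leave its value open.
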